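\documentclass[12pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\lab}{\operatorname{lab}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Integral R2 Subset Selection Beyond Three Objectives:\\ The Number of Points Needed to Match the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing the $k$ points of a Pareto-front approximation with the best integral $R_2$ value is NP-hard. This paper asks how many points a polynomial-time algorithm must keep in order to be at least as good as the best $k$ points, with no loss in indicator value. For every fixed number $d\geq4$ of objectives, the worst-case answer is $\Theta(k\log\beta)$, where $\beta$ is the number of bits per objective value. On the positive side, a deterministic algorithm attains this bound in every fixed dimension. Its analysis applies the strong maximal theorem to the perspective representation of the indicator. On the negative side, no constant multiple of $k$ suffices unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and the factor $\log\beta$ is necessary unless NP has randomized quasi-polynomial-time algorithms. The same construction shows that the greedy guarantee $1-1/e$ for the $R_2$ improvement over a baseline is best possible already with four objectives, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. All results also hold for the hypervolume indicator.
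\end{abstract}

\section{Introduction}

A multiobjective optimizer usually produces more nondominated points than a decision maker can examine. Subset selection reduces such an archive $P$ to $k$ representatives. We judge a subset $S$ of positive loss vectors by the integral $R_2$ indicator
\[
 R_2(S)=\int_{\Delta_{d-1}}\min_{p\in S}\max_{1\leq i\leq d}w_ip_i\dd w,
\]
where $\Delta_{d-1}$ is the simplex of weight vectors. This value is to be minimized.

Emmerich~\cite{Em3} proved that the problem is NP-hard for three objectives. He also showed that greedy selection achieves a $(1-1/e)$-fraction of the best improvement over any fixed baseline. That guarantee keeps the cardinality and gives up quality. The cardinality, however, is often the more flexible requirement. Moreover, good subsets of a dense archive have nearly equal $R_2$ values, so a guarantee relative to a distant anchor says little about how they compare. We therefore ask:
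\begin{quote}
How many points must an efficient algorithm keep so that its $R_2$ value is no worse than that of the best $k$ points?
\end{quote}

The first contribution is an algorithm. If the objective values are $\beta$-bit rationals, then $O(k\log\beta)$ points suffice in every fixed dimension (Theorem~\ref{thm:upper}). The overhead does not grow with the archive size $n$ or with $k$, and it is only logarithmic in the \emph{number of bits}. For $\beta=O(\log n)$ it is $O(\log\log n)$. The proof exploits the integration over all weights. We round a linear program and show that the volume at risk of being lost is at most a constant times the volume on which the rounding gains.

The second contribution is a matching hardness result. With four or more objectives the overhead cannot be reduced to $o(\log\beta)$, under a standard complexity assumption (Theorem~\ref{thm:lower}). The hard instances have no baseline and lie on a smooth two-dimensional Pareto front.

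The third contribution concerns smaller budgets. With $ck$ points, greedy selection secures a $(1-e^{-c})$-fraction of the best $k$-point improvement over a baseline. With four or more objectives, no efficient algorithm secures a larger constant fraction, for any constant $c>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:greedy}). For $c=1$ this shows that the general-baseline guarantee of~\cite{Em3} is optimal.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:upper} presents the algorithm. Section~\ref{sec:hard} proves both hardness results, and Section~\ref{sec:consequences} collects consequences and limitations.

\section{Related work and research gap}\label{sec:related}

The integral $R_2$ indicator and its Pareto compliance were studied by Sch\"apermeier and Kerschke~\cite{SK} and by Jaszkiewicz and Zielniewicz~\cite{JZ}. Subset selection is polynomial for two objectives~\cite{Em2} and NP-hard for three~\cite{Em3}. The perspective map of~\cite{Em3}, extended to all dimensions in~\cite{EmP}, turns the indicator into a weighted volume of anchored boxes. For the unweighted volume, Bringmann, Cabello, and Emmerich~\cite{BCE} gave an efficient approximation scheme in every fixed dimension. It allows a relative error and has no baseline.

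Reaching a prescribed value with few points is a partial covering problem. Inamdar and Varadarajan~\cite{IV} treat such problems by separating the elements that a fractional solution covers deeply from the others. Together with the $\eps$-net theorem~\cite{HW}, this approach gives $O(k\log k)$ points for our question. We use the same separation, but we do not cover all deep elements. This is essential, because Pach and Tardos~\cite{PT} showed that doing so can require $\Omega(k\log k)$ anchored boxes in $\RR^4$. Doubly logarithmic bounds that arise from counting canonical boxes are familiar from the $\eps$-nets of Aronov, Ezra, and Sharir~\cite{AES} in dimensions two and three.

On the hardness side, Feige~\cite{Fe} established the threshold $1-1/e$ for abstract maximum coverage. Badanidiyuru, Kleinberg, and Lee~\cite{BKL} proved APX-hardness for covering points by planar rectangles. Bhore, Chan, and Manurangsi~\cite{BCM} obtained hardness within $1-1/e+\eps$ for covering points by boxes, in a dimension that grows as $\eps$ decreases. These results concern finite sets of elements rather than volumes.

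Our reduction starts from Feige's partition gadget, in a two-prover form similar to that of Moshkovitz~\cite{Mo}. It also borrows a device that Chen, Pach, Szegedy, and Tardos~\cite{CPST} and Pach and Tardos~\cite{PT} used for random points: reveal one coordinate digit by digit, and use enough digits to permit a union bound over all subsets. Our blocks are indexed by hybrid strings, much like the layers in~\cite{DGKR}, and they are compared by an energy argument of the kind used in regularity lemmas.

For $d\geq4$, this literature leaves the overhead needed to match the optimum anywhere between $1+o(1)$ and $O(\log k)$. It also leaves open whether baseline improvements admit an approximation scheme in fixed dimension. The present paper addresses both gaps.

\section{Preliminaries and problem setting}\label{sec:prelim}

The number $d$ of objectives is fixed, and implied constants may depend on it. Objectives are minimized and the ideal point is the origin. The candidate set is $P\subset\RR^d_{>0}$, with $|P|=n\geq k$.

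\begin{definition}[Precision]
The \emph{precision} of $P$ is the least integer $\beta\geq2$ such that every coordinate is a quotient of two positive integers smaller than $2^\beta$.
\end{definition}

\begin{definition}[Improvement and optimal values]
For a finite nonempty baseline $B\subset\RR^d_{>0}$ with rational coordinates, let $I_B(S)=R_2(B)-R_2(B\cup S)$. Write
\[
 R_k^\star=\min_{S\subseteq P,\ 1\leq|S|\leq k}R_2(S),
 \qquad
 I_k^\star=\max_{S\subseteq P,\ |S|\leq k}I_B(S).
\]
\end{definition}

\begin{problem}[Matching the optimum]
Given $P$ and $k$, find $S\subseteq P$ with $R_2(S)\leq R_k^\star$. An algorithm has \emph{overhead} $c$ if its output satisfies $|S|\leq ck$.
\end{problem}

If $B$ is a single point dominated by all candidates, then $I_B(S)=R_2(B)-R_2(S)$ for nonempty $S$. Matching $R_k^\star$ is thus a special case of matching $I_k^\star$.

The \emph{corner} of $p$ is $b(p)=(1/p_1,\ldots,1/p_d)$. Inequalities between vectors are coordinatewise, and $[z,u]$ is the box with lower corner $z$ and upper corner $u$. Put
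\[
 U(S)=\{z\in\RR^d_{>0}:z\leq b(p)\text{ for some }p\in S\},
 \qquad
 \mu(X)=\int_X\frac{\dd z}{(z_1+\cdots+z_d)^{d+1}}.
\]

\begin{theorem}[Perspective representation {\cite[Sections 5.1--5.2]{EmP}}]\label{thm:persp}
We have $I_B(S)=\mu(U(S)\setminus U(B))$. For a box with lower corner $z^0\geq0$, $z^0\neq0$, and upper corner $z^1$,
\[
 \mu([z^0,z^1])=\frac1{d!}\sum_{e\in\{0,1\}^d}\frac{(-1)^{e_1+\cdots+e_d}}{z_1^{e_1}+\cdots+z_d^{e_d}}.
\]
\end{theorem}

We also need a classical consequence of the $L^2$-boundedness of the strong maximal operator.

\begin{theorem}[Strong maximal theorem \cite{JMZ}]\label{thm:max}
Let $F\subset\RR^d$ have finite volume. The union of all axis-parallel boxes $Z$ with $\vol(F\cap Z)\geq2^{-d}\vol(Z)>0$ has volume at most $C\vol(F)$, where $C$ depends only on $d$.
\end{theorem}

\section{Matching the optimum by rounding}\label{sec:upper}

\subsection{Fractional selections}

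Let $\Omega=\RR^d_{>0}\setminus U(B)$. This set is closed under increasing any coordinate. A \emph{fractional selection} assigns masses $m_p\geq0$ to the candidates, with $\sum_pm_p=k$. Its \emph{depth} at $z$ is
\[
 h(z)=\sum_{p:\ b(p)\geq z}m_p .
\]
Choose the masses to maximize $\int_\Omega\min\{1,h\}\dd\mu$. The coordinates of the corners of $P\cup B$ cut $U(P)\cap\Omega$ into polynomially many grid boxes. On each of them the set of corners $b(p)\geq z$ is constant, and Theorem~\ref{thm:persp} gives its measure as a rational number. The maximization is therefore a linear program of polynomial size. Every $k$-subset is feasible, so
\begin{equation}\label{eq:lp}
 \int_\Omega\min\{1,h\}\dd\mu\geq I_k^\star .
\end{equation}

\subsection{A net for standard boxes}

A \emph{standard interval} is a dyadic interval $[i2^j,(i+1)2^j)$ or a ray $[2^j,\infty)$, with $i,j\in\mathbb Z$. A \emph{standard box} is a product of $d$ standard intervals. Its \emph{trace} is the set of candidates whose corners it contains. The box and its trace are \emph{heavy} if the trace has mass at least
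\[
 \theta=2^{-d(d+3)-2}.
\]

\begin{lemma}[Small net]\label{lem:net}
A set $S_1\subseteq P$ of size $O(k\log\beta)$ that meets every heavy trace can be computed in polynomial time.
\end{lemma}

\begin{proof}
Corner coordinates lie in $(2^{-\beta},2^\beta)$, and distinct ones differ by more than $2^{-2\beta}$. Every nonempty trace is therefore obtained using only dyadic intervals with $-2\beta\leq j\leq\beta$ and rays with $-\beta\leq j<\beta$. A number lies in at most $6\beta$ of these intervals, so a candidate lies in at most $(6\beta)^d$ traces. Consequently there are at most $(6\beta)^dk/\theta$ heavy traces, and they can be listed.

Given any family of heavy traces, averaging with the weights $m_p/k$ shows that some candidate lies in at least a $\theta/k$ fraction of them. Repeatedly select such a candidate for the traces not yet met. After $\lceil(k/\theta)\,d\ln(6\beta)\rceil$ steps at most $k/\theta$ traces remain. Select one candidate from each.
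\end{proof}

The set $S_1$ need not cover every point of large depth. The next lemma compares what it misses with a region of moderate depth. Define
\[
 D=\{z\in\Omega:h(z)\geq\tfrac12\}\setminus U(S_1),
 \qquad
 F=\{z\in\Omega:\tfrac1{4d}\leq h(z)<\tfrac12\}.
\]

\begin{lemma}[Missed volume is controlled by moderate depth]\label{lem:fringe}
There is a constant $C'$, depending only on $d$, such that $\mu(D)\leq C'\mu(F)$.
\end{lemma}

\begin{proof}
For $j\in\mathbb Z$ let $A_j=\{z\in\RR^d_{>0}:2^{j-1}<\|z\|_\infty\leq2^j\}$ and $F_j=F\cap(A_j\cup A_{j+1})$. Fix $j$ and put $T=2^{j+1}$. Take $z\in D\cap A_j$ that shares no coordinate with a corner. This excludes only a null set.

Among all $u$ with $z\leq u\leq(T,\ldots,T)$ and $h(u)\geq1/(4d)$, choose one that maximizes $\vol[z,u]$. The feasible set is compact, and the maximum is positive because $h$ is constant near $z$. Let $s=u-z$, and let $a=z+s/2$ be the center of the box. We claim that
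\begin{equation}\label{eq:center}
 h(a)<\tfrac12 .
\end{equation}

Suppose not. Put $e_i=z_i+2^ds_i$, and let $a^{(i)}$ be $a$ with its $i$th coordinate replaced by $e_i$. Then $\vol[z,a^{(i)}]=2\vol[z,u]$. By maximality, $h(a^{(i)})<1/(4d)$ whenever $e_i\leq T$. From the corners $b(p)\geq a$, discard those with $b(p)\geq a^{(i)}$ for some such $i$. Mass at least $1/4$ remains, and it lies in
\[
 \prod_{i=1}^d\bigl([a_i,e_i)\cup[T,\infty)\bigr).
\]
Take the power of two in $(s_i/4,s_i/2]$, and cover $[a_i,e_i)$ by the dyadic intervals of this length that meet it. There are at most $2^{d+2}$ of them, and all lie in $[z_i,\infty)$. The ray $[T,\infty)$ lies there too. The product above is thus covered by at most $2^{d(d+3)}$ standard boxes consisting of points $\geq z$. One of these boxes is heavy and hence contains a corner of $S_1$. Then $z\in U(S_1)$, a contradiction. This proves~\eqref{eq:center}.

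Since $h$ is nonincreasing, its values on $[a,u]$ lie in $[1/(4d),1/2)$. Thus $[a,u]\subseteq F_j$, and $F_j$ fills at least a $2^{-d}$ fraction of the box $[z,u]$, which contains $z$. Theorem~\ref{thm:max} gives $\vol(D\cap A_j)\leq C\vol(F_j)$.

On $A_j\cup A_{j+1}$ the density of $\mu$ varies by a factor of at most $(4d)^{d+1}$. Every point of $F$ belongs to two sets $F_j$. Summing over $j$ proves the lemma with $C'=2C(4d)^{d+1}$.
\end{proof}

\subsection{The algorithm}

\begin{theorem}[Matching with logarithmic overhead in the precision]\label{thm:upper}
For every fixed $d$, a deterministic polynomial-time algorithm, given $P$, $B$, and $k$, finds $S\subseteq P$ with
\[
 |S|=O(k\log\beta)\qquad\text{and}\qquad I_B(S)\geq I_k^\star .
\]
In particular, $R_2(S)\leq R_k^\star$ can be achieved with overhead $O(\log\beta)$.
\end{theorem}

\begin{proof}
Fix an integer $\lambda\geq2$ with $e^{-\lambda/(4d)}\leq1/4$ and $C'e^{-\lambda/2}\leq1/4$. Let $S_2$ consist of $\lambda k$ independent draws from the distribution $(m_p/k)_p$, and put $S=S_1\cup S_2$. The probability $\pi(z)$ that $z\in U(S)$ satisfies
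\[
 \pi(z)\geq1-(1-h(z)/k)^{\lambda k}\geq1-e^{-\lambda h(z)} .
\]
Consider the difference $\pi-\min\{1,h\}$ on $\Omega$.
\begin{itemize}
\item Where $h<1/2$, it is nonnegative, since $1-e^{-2h}\geq h$ on $[0,1/2]$. On the subset $F$ it is at least $3/4-1/2=1/4$.
\item On $D$, it is at least $-e^{-\lambda/2}$.
\item All remaining points lie in $U(S_1)$, where $\pi=1$ and the difference is nonnegative.
\end{itemize}
By~\eqref{eq:lp} and Lemma~\ref{lem:fringe},
\[
 \EE\,I_B(S)=\int_\Omega\pi\dd\mu\geq I_k^\star+\tfrac14\mu(F)-e^{-\lambda/2}\mu(D)\geq I_k^\star .
\]
Now fix the draws one at a time, each time maximizing the conditional expectation of $I_B(S)$. When $j$ draws remain, an uncovered grid box of depth $h$ will be covered with probability $1-(1-h/k)^j$. The conditional expectations are therefore computable exactly in polynomial time. They never decrease, so the final set satisfies $I_B(S)\geq I_k^\star$.
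\end{proof}

\begin{center}
\begin{minipage}{0.92\textwidth}\small
\hrule\medskip
\textbf{Matching the best $k$-subset}\par\medskip
\begin{tabular}{ll}
\textbf{Input:} & candidates $P$, baseline or dominated anchor $B$, budget $k$\\
1. & Solve the linear program for the masses $m_p$.\\
2. & Choose $S_1$ greedily to meet every heavy trace.\\
3. & Choose $\lambda k$ further points $S_2$ by conditional expectations.\\
4. & \textbf{return} $S_1\cup S_2$.
\end{tabular}
\medskip\hrule
\end{minipage}
\end{center}

\section{Hardness in four objectives}\label{sec:hard}

The reduction has three steps. We start from a sparse hypergraph whose edges are hard to hit. We then replace each vertex by many tokens with two digit strings each, so that edges become sets of tokens with common digits. Finally we read the strings as planar coordinates and map the plane onto a Pareto front.

\subsection{The source problem}

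A \emph{projection game} consists of a biregular bipartite graph on $X\cup Y$, alphabets $\Lambda,\Lambda'$, and a map $\pi_{xy}:\Lambda\to\Lambda'$ for each edge. Its value is the largest fraction of edges $xy$ on which a labeling sends the label of $x$ to the label of $y$.

We use the PCP theorem~\cite{ALMSS} with parallel repetition~\cite{Raz}, in the regular form of~\cite{Fe}. For $\delta\in(0,1/2)$, a 3-CNF formula of length $\nu$ can be transformed in time $\nu^{O(\log(1/\delta))}$ into a projection game whose degrees and alphabet sizes are $\delta^{-O(1)}$. Its value is $1$ if the formula is satisfiable and at most $\delta$ otherwise.

The next lemma is a version of Feige's reduction. We prove it because we need its parameters. Hypergraphs may have repeated edges, and implied constants may depend on the fixed integer $r\geq2$.

\begin{lemma}[Sparse covering instances]\label{lem:source}
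Given a 3-CNF formula of length $\nu$ and $\eta\in(0,1/2)$, a randomized algorithm constructs in time $\nu^{O(\log(1/\eta))}$ an integer $\kappa\geq1$ and a hypergraph $(V,E)$, with degrees and edge sizes $\eta^{-O(1)}$, such that:
\begin{enumerate}[label=(\alph*)]
\item if the formula is satisfiable, some set of at most $\kappa$ vertices meets every edge;
\item otherwise, with probability at least $0.9$, every $A\subseteq V$ misses at least a fraction $\psi(|A|/\kappa)$ of the edges, where $\psi(c)=(1-1/r)^{rc}-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $T=\lceil r\ln(3/\eta)\rceil$, and take the game with $\delta=\eta/(3r^2T^2)$. Sample a list $\mathcal F$ of $O(\eta^{-2}T\log(r|\Lambda'|))$ uniform functions $\Lambda'\to[r]$. By Hoeffding's inequality and a union bound, the following holds with probability at least $0.9$. For every $J\subseteq\Lambda'$ with $|J|\leq T$ and every $g:J\to[r]$, at least a fraction $(1-1/r)^{|J|}-\eta/3$ of the list differs from $g$ everywhere on $J$.

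Let $V=X\times\Lambda$ and $\kappa=|X|$. For each $y\in Y$, each $r$-tuple $(x_1,\ldots,x_r)$ of its neighbors, and each $f\in\mathcal F$, create the edge
\[
 \{(x_j,a):j\in[r],\ f(\pi_{x_jy}(a))=j\}.
\]
The size bounds follow. A perfect labeling of the game meets this edge at the index $j=f(\text{label of }y)$, which proves (a).

For (b), let $A_x=\{a:(x,a)\in A\}$. Choose $y$ and the tuple uniformly, and put $Z=\sum_j|A_{x_j}|$. Biregularity gives $\EE Z=r|A|/\kappa$. Call the tuple \emph{clashing} if $Z\leq T$ and the sets $\pi_{x_jy}(A_{x_j})$, $j\in[r]$, are not pairwise disjoint.

Label each $x$ by a random element of $A_x$. Independently, label each $y$ by projecting a random element of $A_{x'}$ for a random neighbor $x'$. Use arbitrary labels for empty lists. For any fixed pair of indices, the expected value of this labeling is at least $T^{-2}$ times the probability of a clash at that pair. Hence clashes have probability at most $r^2T^2\delta=\eta/3$.

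For a nonclashing tuple with $Z\leq T$, define $g=j$ on $\pi_{x_jy}(A_{x_j})$. The edge for $f$ is missed exactly when $f$ differs from $g$ everywhere. This happens for at least a fraction $(1-1/r)^Z-\eta/3$ of the list. For $Z>T$ that bound is negative and holds trivially. Averaging over tuples and applying Jensen's inequality proves (b).
\end{proof}

An empty edge certifies unsatisfiability, so we assume there is none. Delete isolated vertices, and keep only one vertex from each class of vertices that lie in exactly the same edges. Then add a single isolated vertex $*$. Properties (a) and (b) are preserved.

For a suitable integer $W=\eta^{-O(1)}$ we now have $|V|\leq W|E|$, and greedy coloring splits $E$ into classes $E_1,\ldots,E_W$ of pairwise disjoint edges. Classes may be empty, and their indices are read modulo $W$.

\subsection{The digit scaffold}

Put $\zeta=(\eta/(3W^3))^2$, and let $L$ be the least multiple of $W$ with $L\geq64/\zeta^2$. Thus $L=\eta^{-O(1)}$. Let $q$ be the least prime with $q\geq\max\{|V|,4(L+1)\}$. Set
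\[
 \Sigma=\FF_q^2,\qquad Q=q^2,\qquad M=qQ^L,\qquad N=|V|M.
\]
For $1\leq\ell\leq L$, choose a map $\lab_\ell:V\to\FF_q$ whose nonempty fibers are the edges of $E_\ell$ and the set of all remaining vertices. The latter set contains $*$. For digits $s=(s',s'')$ and $t=(t',t'')$ in $\Sigma$, define
\[
 \chi(s,t)=s't'+s''+t''.
\]
When one argument is fixed, $\chi$ takes each value exactly $q$ times.

The \emph{tokens} are the $N$ elements of $V\times\Sigma^L\times[q]$. A token thus has a \emph{type} $v\in V$ and digits $s_1,\ldots,s_L$. It receives further digits $t_L,t_{L-1},\ldots,t_1$ in this order. For $0\leq\ell\leq L$, an \emph{$\ell$-block} is the set of tokens with prescribed digits $(s_1,\ldots,s_\ell;t_{\ell+1},\ldots,t_L)$. We maintain the invariant that every $\ell$-block has exactly $q$ tokens of each type. It holds for $\ell=L$.

\begin{quote}
\emph{Stage $\ell$, for $\ell=L,\ldots,1$.} Independently for each $\ell$-block and each type $v$, choose a uniformly random bijection from its $q$ tokens of type $v$ to the $q$ solutions $t$ of $\chi(s_\ell,t)=\lab_\ell(v)$. This defines $t_\ell$.
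\end{quote}

An $(\ell-1)$-block receives one token of type $v$ for each of the $q$ solutions $s$ of $\chi(s,t_\ell)=\lab_\ell(v)$. The invariant is therefore preserved.

For $1\leq\ell\leq L$, an \emph{$\ell$-cell} is a nonempty set consisting of all tokens with prescribed digits $(s_1,\ldots,s_\ell;t_\ell,\ldots,t_L)$. It has exactly one token of each type in the fiber $\lab_\ell^{-1}(\chi(s_\ell,t_\ell))$, and no other tokens. It is an \emph{edge cell} if this fiber is an edge. Each nonempty fiber gives $M$ cells at its level, so there are $(L/W)|E|M$ edge cells.

Distinct tokens have distinct digit strings. Indeed, the digits determine all labels and hence the type, and tokens of one type in one $L$-block have different $t_L$.

\begin{lemma}[The scaffold preserves the gap]\label{lem:lift}
In case (a) of Lemma~\ref{lem:source}, some set of at most $\kappa M$ tokens meets every edge cell, and some set of at most $(\kappa+1)M$ tokens meets every cell. If the conclusion of (b) holds, then with probability at least $0.9$ every set $A$ of tokens misses at least a fraction
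\[
 (1-1/r)^{r|A|/(\kappa M)}-2\eta
\]
of the edge cells.
\end{lemma}

\begin{proof}
In case (a), take all tokens whose types belong to the hitting set. For the second assertion, add the tokens of type $*$. Now assume the conclusion of (b), and fix a set $A$ of tokens before the random stages.

\emph{Step 1: densities.} Give $\Sigma^L\times\Sigma^L\times V$ the uniform distribution, and let $\|\cdot\|$ be the associated $L^2$ norm. Let $\rho_\ell(s,t,v)$ be the fraction of the type-$v$ tokens in the $\ell$-block $(s_{\leq\ell};t_{>\ell})$ that belong to $A$. Averaging $\rho_\ell$ over $s_\ell$ and averaging $\rho_{\ell-1}$ over $t_\ell$ give the same function $\sigma_\ell$. Both $\rho_\ell$ and $\sigma_\ell$ are determined before stage $\ell$. Define
\[
 f_i(\ell)=\frac1{|V|}\,\EE_{s,t}\sum_{e\in E_i}\prod_{v\in e}\bigl(1-\rho_\ell(s,t,v)\bigr),
 \qquad
 Y_\ell=\|\rho_{\ell-1}-\sigma_\ell\|^2 .
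\]
Let $X_\ell$ be the number of edge cells of level $\ell$ missed by $A$, divided by $N$.

\emph{Step 2: one stage.} Write $\EE'$ for the expectation over stage $\ell$, given the earlier stages. The tokens of a cell are independent uniform choices from their types within the $\ell$-block. Hence
\[
 \EE'X_\ell=f_\ell(\ell).
\]
Next fix $s_{<\ell}$, $t_{>\ell}$, and $v$, and regard $\rho_\ell$ as a function $g$ of $s_\ell$. For fixed $t_\ell=(t',t'')$, the value of $\rho_{\ell-1}$ is an average of $q$ independent indicators, one from each contributing block. Its variance is at most $1/(4q)$, and its mean is
\[
 \frac1q\sum_{s'\in\FF_q}g\bigl(s',\ \lab_\ell(v)-s't'-t''\bigr).
\]
For uniform $t_\ell$, the second arguments in this sum are uniform and pairwise independent. As a function of $t_\ell$, this mean therefore has average $\sigma_\ell$ and variance at most $1/(4q)$. Adding the two variances gives
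\[
 \EE'Y_\ell\leq\frac1{2q}\leq\frac\zeta2 .
\]

\emph{Step 3: all sets at once.} Swap two values of one bijection in stage $\ell$. This changes two cells, so it changes $X_\ell$ by at most $2/N$. It also changes two block densities by at most $1/q$ each, so it changes $Y_\ell$ by at most $4/N$.

Reveal each stage one token at a time. Coupling two possible next values by a swap shows that the Doob martingales of $X_\ell$ and $Y_\ell$ within stage $\ell$ have increments bounded by $4/N$. Concatenating the stages writes each of $\sum_\ell(X_\ell-\EE'X_\ell)$ and $\sum_\ell(Y_\ell-\EE'Y_\ell)$ as a sum of $NL$ such martingale increments. By Azuma's inequality, each of the bounds
\begin{equation}\label{eq:conc}
 \sum_\ell X_\ell\geq\sum_\ell f_\ell(\ell)-L\zeta,
 \qquad
 \sum_\ell Y_\ell\leq\tfrac32L\zeta
\end{equation}
fails with probability at most $\exp(-\zeta^2LN/32)\leq e^{-2N}$. With probability at least $1-2^{N+1}e^{-2N}\geq0.9$, both hold for all $2^N$ sets $A$. Assume this from now on.

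\emph{Step 4: densities change slowly.} The functions $\sigma_\ell$, $\rho_\ell-\sigma_\ell$, and $\rho_{\ell-1}-\sigma_\ell$ are mutually orthogonal. Indeed, with all variables other than $s_\ell,t_\ell$ fixed, the first is constant and the others are mean-zero functions of $s_\ell$ and of $t_\ell$. It follows that
\[
 \|\rho_\ell-\rho_{\ell-1}\|^2=2Y_\ell+\|\rho_\ell\|^2-\|\rho_{\ell-1}\|^2 .
\]
By~\eqref{eq:conc}, the sum over $\ell$ is at most $3L\zeta+1\leq4L\zeta$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:drift}
 \sum_\ell\|\rho_\ell-\rho_{\ell-1}\|\leq2L\sqrt\zeta .
\end{equation}
Since the edges of $E_i$ are disjoint and all factors in $f_i$ lie in $[0,1]$, we also have
\begin{equation}\label{eq:lip}
 |f_i(\ell)-f_i(\ell-1)|\leq\|\rho_\ell-\rho_{\ell-1}\| .
\end{equation}

\emph{Step 5: return to the hypergraph.} Fix a level $j$. Choose $(s,t)$ uniformly, and then select each $v\in V$ independently with probability $\rho_j(s,t,v)$. The resulting vertex set has expected size $|A|/M$, and it misses $|V|\sum_{i=1}^Wf_i(j)$ edges in expectation. Property (b) and the convexity of $\psi$ yield
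\[
 \sum_{i=1}^Wf_i(j)\geq\frac{|E|}{|V|}\,\psi\Bigl(\frac{|A|}{\kappa M}\Bigr).
\]
Divide the levels into $L/W$ consecutive groups of $W$ levels. In each group, replace every $f_\ell(\ell)$ by $f_\ell(j)$, where $j$ is the last level of the group. By~\eqref{eq:drift} and~\eqref{eq:lip}, the total error is at most $2WL\sqrt\zeta$. Together with~\eqref{eq:conc}, this shows that the number of missed edge cells is
\[
 N\sum_\ell X_\ell\geq\frac LW|E|M\,\psi\Bigl(\frac{|A|}{\kappa M}\Bigr)-3NWL\sqrt\zeta .
\]
Since $N\leq W|E|M$ and $\sqrt\zeta=\eta/(3W^3)$, the subtracted term is at most $\eta(L/W)|E|M$.
\end{proof}

\subsection{From tokens to objective vectors}

Fix $d\geq4$, identify $\Sigma$ with $\{1,\ldots,Q\}$, and put
\[
 C_0=512(8+d)^{d+1},\quad G=C_0N(2L+4)^3(2Q)^4,\quad \omega=\frac{2Q}G,\quad \alpha=G^{-2L-2}.
\]
Note that $\omega\leq1/N\leq1/4$. Place each token at the planar point
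\[
 (x,y)=\Bigl(\sum_{i=1}^Ls_iG^{-i},\ \sum_{j=1}^Lt_{L+1-j}G^{-j}\Bigr).
\]
In base $G$, an $\ell$-block prescribes the first $\ell$ digits of $x$ and the first $L-\ell$ digits of $y$. An $\ell$-cell prescribes one more digit of $y$.

Every $\ell$-block also receives four \emph{guards}. These are the points obtained by appending a digit $0$ or $Q+1$ to each of its two prescribed strings. They form the vertices of a rectangle that contains the block and has width at most $\omega G^{-\ell}$ and height at most $\omega G^{-(L-\ell)}$. There are at most $4(L+1)Q^L\leq M$ guards.

For an $\ell$-cell $C$, let its \emph{frame} be the open rectangle of width $G^{-\ell}$ and height $G^{-(L+1-\ell)}$ centered at the point given by its prescribed digits. A coordinate of a token or guard exceeds its $i$-digit truncation by at most $\omega G^{-i}$, whereas distinct truncations differ by at least $G^{-i}$. This has three consequences.
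\begin{itemize}
\item Frames of the same level are disjoint.
\item The frame of $C$ contains exactly the tokens of $C$. Their offsets from its center are at most $\omega$ times the corresponding side lengths.
\item No frame contains a guard. For a guard of an $\ell$-block, the appended $y$-digit excludes levels at most $\ell$, and the appended $x$-digit excludes the other levels.
\end{itemize}

For a parameter $K\geq2$, map the point $(x,y)$ to the objective vector
\begin{equation}\label{eq:front}
 \Bigl(\frac1{K+x},\frac1{K-x},\frac1{K+y},\frac1{K-y},1,\ldots,1\Bigr)\in\RR^d_{>0}.
\end{equation}
All corners have the same coordinate sum, so these vectors are mutually nondominated. For integers $K\leq N$, their precision is $\beta=O(L\log N)$. We identify planar points with their images.

We use the standard correspondence between rectangles and four-dimensional dominance; see, for example,~\cite{PT}. Associate with $z$ the rectangle
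\[
 [z_1-K,\,K-z_2]\times[z_3-K,\,K-z_4]\subset(-K,K)^2 .
\]
Then $z$ lies below the corner of $(x,y)$ exactly when this rectangle contains $(x,y)$ and $z_5,\ldots,z_d\leq1$. The \emph{volume} of a family of rectangles means the Lebesgue measure of their four side positions. By Theorem~\ref{thm:persp}, for nonempty $S\subseteq P$, the difference $R_2(S)-R_2(P)$ is a weighted volume of the rectangles that contain a point of $P$ but none of $S$. After integrating out $z_5,\ldots,z_d$, the weight lies between
\begin{equation}\label{eq:density}
 (\tau+d)^{-d-1}\quad\text{and}\quad\tau^{-d-1},
 \qquad\text{where }\tau=4K-\text{width}-\text{height}.
\end{equation}

\subsection{Reduction to matching the optimum}

In this subsection $K=2$, and $P$ consists of all tokens and guards.

\begin{lemma}[The indicator detects a missed cell]\label{lem:detect}
Let $S\subseteq P$ be nonempty.
\begin{enumerate}[label=(\alph*)]
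\item If $S$ misses a cell, then $R_2(S)-R_2(P)\geq2\alpha/C_0$.
\item If $S$ meets every cell and contains all guards, then $R_2(S)-R_2(P)\leq\alpha/C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), fix a token of the missed cell. The rectangles that contain this token and lie inside the frame avoid $S$. Their volume is at least $(1/2-\omega)^4\alpha\geq\alpha/256$, and their weight is at least $(8+d)^{-d-1}$.

For (b), consider a rectangle that avoids $S$ and contains a token $u$. Outside a null set, the four distances from $u$ to the sides are positive. Define the \emph{order} of a distance $\delta$ as the least $i\geq0$ with $\delta\geq\omega G^{-i}$. A distance of order at least $i$ is smaller than $2QG^{-i}$. For $i=0$ this holds because all distances are smaller than $4$.

Let $i$ be the smaller order of the two horizontal distances, and let $j$ be the smaller order of the two vertical distances. If $i+j\leq L$, the rectangle reaches a guard of the $i$-block of $u$. Hence $i+j\geq L+1$.

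Suppose that the four orders sum to exactly $2L+2$. Then both horizontal orders equal $i$, and both vertical orders equal $j=L+1-i$. The rectangle contains every token that shares the first $i$ digits of $x$ and the first $j$ digits of $y$ with $u$. These tokens include a whole cell of $u$: its $i$-cell if $1\leq i\leq L$, its $1$-cell if $i=0$, and its $L$-cell if $i=L+1$. This contradicts the assumption on $S$.

The orders therefore sum to at least $2L+3$. They dominate one of at most $(2L+4)^3$ quadruples of nonnegative integers with sum exactly $2L+3$. For a fixed token and quadruple, the rectangles have volume at most $(2Q)^4G^{-2L-3}$. The total volume is thus at most
\[
 N(2L+4)^3(2Q)^4G^{-2L-3}=\alpha/C_0 .
\]
Finally, $i+j\geq1$ implies that one side is shorter than $2\omega$. The other is shorter than $4$, so $\tau>1$, and the weight in~\eqref{eq:density} is at most $1$.
\end{proof}

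In the next two theorems, algorithms may be randomized with success probability $2/3$.

\begin{theorem}[Necessary overhead]\label{thm:lower}
Fix $d\geq4$, and consider polynomial-time algorithms that find $S\subseteq P$ with $R_2(S)\leq R_k^\star$.
\begin{enumerate}[label=(\alph*)]
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none has constant overhead, even on instances with $\beta=O(\log n)$.
\item There is $\gamma>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log\nu)^{O(1)}})$, none has overhead $\max\{1,\gamma\log\beta\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a formula of length $\nu$ and an integer $c\geq1$, carry out the construction with $r=2$ and $\eta=64^{-c}/4$. Put $k=\min\{n,(\kappa+2)M\}$, so that $k\leq3\kappa M$. Run the algorithm, and accept if its output has at most $ck$ points and meets every edge cell.

If the formula is satisfiable, Lemma~\ref{lem:lift} and Lemma~\ref{lem:detect}(b) give $R_k^\star\leq R_2(P)+\alpha/C_0$. By Lemma~\ref{lem:detect}(a), every $S$ with $R_2(S)\leq R_k^\star$ meets all cells. An algorithm with overhead at most $c$ thus makes us accept with probability at least $2/3$.

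If the formula is unsatisfiable, then with probability at least $0.8$ every set of at most $3c\kappa M$ tokens misses at least a fraction $64^{-c}-2\eta>0$ of the edge cells. In that event we reject.

For constant $c$, the number $L$ is constant, $N$ is polynomial in $\nu$, and $\beta=O(\log N)$ with $N\leq n\leq2N$. This proves (a).

For (b), take $c=\lceil\log\log\nu\rceil$. Then $1/\eta$ and $L$ are $(\log\nu)^{O(1)}$, and $q\leq\nu^{O(\log\log\nu)}$. Consequently
\[
 N=|V|q^{2L+1}\leq2^{(\log\nu)^{O(1)}},
 \qquad
 \beta=O(L\log N)\leq(\log\nu)^{O(1)}.
\]
The procedure runs in quasi-polynomial time, and $\gamma\log\beta\leq c$ for a sufficiently small constant $\gamma$.
\end{proof}

\subsection{Reduction to baseline improvement}

Now let $K=N$, and let $P$ consist of the tokens only. Write $H(S)$ for the number of edge cells met by $S$.

\begin{lemma}[Improvement counts edge cells]\label{lem:count}
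A baseline $B$ can be constructed in time polynomial in $N$ such that, uniformly for all $S\subseteq P$,
\[
 I_B(S)=\bigl(1+O(1/N)\bigr)\,\frac{\alpha}{16(4K)^{d+1}}\,H(S).
\]
\end{lemma}

\begin{proof}
For an edge cell $C$ with frame $(x_1,x_2)\times(y_1,y_2)$, put
\[
 z^C=(K+x_1,\ K-x_2,\ K+y_1,\ K-y_2).
\]
A nonempty rectangle associated with $z\in\RR^4$ lies inside this frame exactly when $z>z^C$ in all four coordinates.

Form the grid whose $i$th coordinate values are $2K$ and all the numbers $z^C_i$. As baseline corners, take all grid points that do not strictly exceed any $z^C$, and append $d-4$ ones. Rounding a point of $(0,2K]^4$ up to the grid does not affect whether it strictly exceeds $z^C$. The baseline therefore leaves uncovered exactly those points of this cube that strictly exceed some $z^C$.

It follows that $I_B(S)$ is the weighted volume of the rectangles that contain a point of $S$ and lie inside the frame of an edge cell. A missed cell contributes nothing. A cell met by $S$ contributes a family of volume between $(1/2-\omega)^4\alpha$ and $(1/2+\omega)^4\alpha$.

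Two such families of the same level are disjoint. For levels $\ell<m$, a common rectangle lies in a fixed region of width $G^{-m}$ and height $G^{-(L+1-\ell)}$. The two families then overlap in volume at most $\alpha/G^2$. Since $H(S)\leq LN$, all overlaps together have volume at most $H(S)LN\alpha/G^2\leq H(S)\alpha/N$.

The union thus has volume $(1+O(1/N))H(S)\alpha/16$. Its rectangles have sides shorter than $1$, so by~\eqref{eq:density} their weight is $(1+O(1/N))(4K)^{-d-1}$.
\end{proof}

\begin{theorem}[Optimality of the greedy guarantee]\label{thm:greedy}
Fix $d\geq4$ and constants $c,\eps>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm, given $P$, $B$, and $k$, finds $S\subseteq P$ with
\[
 |S|\leq ck\qquad\text{and}\qquad I_B(S)\geq(1-e^{-c}+\eps)\,I_k^\star .
\]
This holds even for mutually nondominated candidates of precision $O(\log n)$ and arbitrarily large $k$.
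\end{theorem}

\begin{proof}
Choose $r$ with $(1-1/r)^{rc}\geq e^{-c}-\eps/4$, and then a small constant $\eta<\eps/8$. Put $k=\kappa M$. This is at most $n$ whenever $\kappa\leq|V|$; otherwise use $k=n$. Since $N\geq M\geq1/\eta$, the error in Lemma~\ref{lem:count} is $O(\eta)$.

If the formula is satisfiable, some $k$ tokens meet all edge cells. By Lemma~\ref{lem:count}, a successful output then meets at least a fraction $(1-O(\eta))(1-e^{-c}+\eps)$ of them. For small $\eta$, this exceeds $1-e^{-c}+\eps/2$.

If the formula is unsatisfiable, then with probability at least $0.8$ every set of at most $ck$ tokens meets at most a fraction
\[
 1-(1-1/r)^{rc}+2\eta<1-e^{-c}+\eps/2
\]
of the edge cells. Checking the size of the output and counting the edge cells it meets therefore decides satisfiability in randomized polynomial time.
\end{proof}

\begin{remark}[Tightness]
The function $I_B$ is monotone and submodular~\cite{Em3}. Hence $j$ greedy steps achieve at least $(1-e^{-j/k})I_k^\star$~\cite{NWF}. The constant in Theorem~\ref{thm:greedy} is thus exact for every $c$, up to rounding $ck$ to an integer. The theorem concerns general baselines and makes no claim about a single dominated anchor.
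\end{remark}

\section{Algorithmic consequences}\label{sec:consequences}

\paragraph{Hypervolume.}
Replace $\mu$ by ordinary volume and regard the corners as the input points. Box measures are still rational, and the density estimates in Lemmas~\ref{lem:fringe}, \ref{lem:detect}, and~\ref{lem:count} become trivial. Theorems~\ref{thm:upper}, \ref{thm:lower}, and~\ref{thm:greedy} therefore hold for hypervolume subset selection and hypervolume improvement, with the empty baseline allowed in Theorem~\ref{thm:upper}. In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the approximation scheme of~\cite{BCE} does not extend to choosing a batch of points to add to an existing four-objective archive.

\paragraph{Why four objectives.}
In the proof of Theorem~\ref{thm:upper}, one may instead take for $S_1$ a $1/(2k)$-net for orthants with respect to the masses $m_p$. Then $D$ is empty. For $d=3$, such nets of size $O(k)$ can be found in polynomial time, because orthants can be represented by halfspaces~\cite[Lemma 2.3]{PT} and halfspaces in $\RR^3$ have linear-size nets~\cite{MSW,Ma}. Four is thus the smallest number of objectives for which constant overhead fails.

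\paragraph{Scope of the bounds.}
General $\eps$-nets give overhead $O(\log(k+1))$ in the same way, which is preferable when $k$ is smaller than $\beta$. The lower bound shows that the dependence on $\beta$ is optimal in the worst case, using instances with $\beta$ polylogarithmic in $n$. It does not determine the overhead for every joint range of $k$, $n$, and $\beta$. The constants in Theorem~\ref{thm:upper} grow quickly with $d$ and have not been optimized.

\section{Conclusion}

In every fixed dimension, a polynomial-time algorithm can reach the exact quality of the best $k$-subset by keeping $O(k\log\beta)$ points. From four objectives on, this overhead is necessary under a standard complexity assumption. With only a constant multiple of $k$ points, greedy selection already gives the best possible guarantee for improvements over a general baseline. Natural next steps are to derandomize the digit scaffold and to make the dependence on $d$ in the overhead polynomial.

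\end{document}
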